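# How Many Folds Does the No-Harm Guarantee Allow? Cross-Fitted Calibration with Arbitrary Learners in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration lets the analyst of a randomized experiment combine several machine learning predictions, with a guarantee that an extra prediction never increases the asymptotic variance. Existing proofs need the linear span of the predictions to stabilize. This can fail in ordinary situations, for instance when the two arm-specific fits share a limit because the treatment has no effect. We determine what remains of the guarantee when no convergence is assumed. For the cross-fitted calibration estimator of Ma, Wu and Zhang (2026) under covariate-adaptive randomization, the answer depends only on the number of folds $J$ and the number of random splits $M$. With two folds, calibration does no harm under any convex loss. Under squared error, it does no harm for every learner if and only if $J\le 3$, or $J=4$ and $M\ge3$. In all other cases we find the worst-case harm exactly. The only regularity condition on the learner is a Lindeberg condition, and a finite-sample bound for balanced designs removes even this. Calibrating within folds is essential: on pooled out-of-fold predictions, the harm can be arbitrarily large with two folds.

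## 1 Introduction

Covariate-adaptive randomization (CAR) balances a few stratifying variables by design and leaves the other baseline covariates to the analysis. A basic requirement at that stage is that adjustment should not cost precision. Lin (2013) established this property for interacted linear regression. Guo et al. (2021) and Cohen and Fogarty (2024) extended it to nonlinear predictions by regressing on them, and Bannick et al. (2025) did so under CAR. Ma, Wu and Zhang (2026), hereafter MWZ, collect any number of predictions in an information proxy vector and balance it with calibration weights. They prove that enlarging the proxy does no harm, and they implement the method by two-fold cross-fitting.

However, the guarantees for fitted predictions all assume that the fits stabilize. Calibration depends on a proxy only through its span, so the span must stabilize as well. Bannick et al. (2025) ensure this with a nonsingular limiting covariance, and MWZ with a bounded generalized inverse (their Assumption 3(2)). As Section 3 explains, these conditions exclude distinct information sources that agree in the limit. We therefore ask: *does cross-fitted calibration still do no harm when the proxy does not converge?*

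The difficulty is dependence between folds, which has a long history in cross-validation (Bengio and Grandvalet, 2004; Nachum, Urbanke and Weinberger, 2025). He and Yan (2026) exhibit non-normal limits of cross-fitted tests, and Fava (2026) recovers normality under a locality condition. Closest to our work are two preprints, arXiv:2612.41595 and arXiv:2612.42377, which give sharp bounds on the variance inflation of cross-validated averages. Our Lemma 3 is a stratified counterpart of those bounds, and we claim no novelty for its counting argument. An inflation factor alone cannot give a no-harm guarantee, since it exceeds one. The additional ingredient is that calibration within a fold is an orthogonal projection, so an unstable learner can create dependence between folds only by also explaining part of the outcome. The contributions are as follows.

- **No harm under every convex loss.** With two folds, the estimator is asymptotically an average of variables that each have the limit law of the unadjusted estimator. It is therefore at least as good under every convex loss, although it need not be normal. For a single split, no other number of folds has this property.

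- **The exact worst case.** For all $J$ and $M$ we find the largest asymptotic mean squared error over all learners. It is attained in every population whose covariates take infinitely many values in each stratum, and under every CAR scheme.

- **Finite samples and pooling.** For balanced designs we prove a non-asymptotic bound with no condition on the learner. We also show that the guarantee is lost if the folds are pooled before calibration.

Section 2 defines the estimator and Section 3 discusses the proxy. Section 4 gives the main results, and Section 5 gives two extensions. Proofs are in the appendices.

*Notation.* We write $E_k$ and $\mathrm{Var}_k$ for moments of a new unit from stratum $k$, with fitted functions held fixed. The Euclidean norm is $|\cdot|$, the Frobenius norm is $|\cdot|_F$, and $\mathbf Q^+$ is the Moore–Penrose inverse. We set $x_+=\max(x,0)$ and $0^0=1$.

## 2 The cross-fitted calibration framework

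### 2.1 Preliminaries

Unit $i=1,\dots,n$ has potential outcomes $Y_i(1),Y_i(0)$, assignment $A_i\in\{0,1\}$ and observed outcome $Y_i=Y_i(A_i)$. Its covariate vector $X_i$ includes the stratum label $B_i\in\{1,\dots,K\}$, and $p_{[k]}=P(B_i=k)>0$. A *cell* is the set of units in one stratum $k$ and one arm $a$, and has size $n_{a[k]}$. Let $p_{n[k]}$ be the sample share of stratum $k$. Let $\pi_{n[k]}$ be its treated fraction, with target $\pi_{[k]}$. The estimand is $\tau=E[Y(1)-Y(0)]$.

For a set $F$ of units that meets every cell, and a variable $Z$, define
$$
\Delta_F(Z)=\sum_{k=1}^K p_{n[k]}\big(\bar Z^F_{1[k]}-\bar Z^F_{0[k]}\big),
$$
where the bars are cell means within $F$. We omit $F$ when it is the whole sample. The stratified difference in means is $\hat\tau_{\rm sdim}=\Delta(Y)$.

Let $\mathcal H$ be the space of square-integrable functions of $X$ with mean zero in every stratum, equipped with
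$$
\langle f,f'\rangle=\sum_{k}\frac{p_{[k]}}{\pi_{[k]}(1-\pi_{[k]})}E_k[ff'],\qquad \|f\|^2=\langle f,f\rangle .
$$
On stratum $k$, put
$$
h_a(X)=E[Y(a)\mid X]-E_kY(a),\qquad h=(1-\pi_{[k]})h_1+\pi_{[k]}h_0 .
$$
For a fixed $g\in\mathcal H$, the adjusted estimator $\Delta(Y-g)$ is asymptotically normal with variance
$$
V_g=V_*+\|h-g\|^2,\qquad V_*=\varsigma_H^2+\varsigma_\varepsilon^2 .
$$
Here $\varsigma_H^2=\mathrm{Var}(E[Y(1)-Y(0)\mid B])$ and
$$
\varsigma_\varepsilon^2=\sum_k p_{[k]}\Big\{\frac{\mathrm{Var}_k(Y(1)-h)}{\pi_{[k]}}+\frac{\mathrm{Var}_k(Y(0)-h)}{1-\pi_{[k]}}\Big\}.
$$
Thus $V_0$ is the asymptotic variance of $\hat\tau_{\rm sdim}$, and $V_*$ is the efficiency bound of Rafi (2023).

### 2.2 Construction of the estimator

A *split* divides each cell, independently and uniformly at random, into $J\ge2$ parts whose prescribed sizes differ by at most one. The $j$th parts together form the $j$th *fold*. We draw $M\ge1$ independent splits. Sums over $I$ run over the resulting $MJ$ folds.

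For a fold $I$, a *learner* returns a proxy $\xi^I$, which is an $\mathbb R^d$-valued function of $X$. The proxy may be any measurable function of the set $I$, the observations outside $I$, all assignments and stratum labels, and external data or random seeds independent of the trial and the splits. The learner may change with $n$. It is not told the other folds.

Consider the $N$ units of fold $I$ in stratum $k$. Let $\hat\pi$ be their treated fraction, $\bar Y_a$ their arm means and $\bar\xi$ their mean proxy. Following MWZ, the weights $\hat w_i$ minimize $\sum_i(w_i-1)^2$ subject to
$$
\sum_i w_i(A_i-\hat\pi)\{\xi^I(X_i)-\bar\xi\}=0 .
$$
The estimator is
$$
\hat\tau=\frac1{MJ}\sum_I\sum_k p_{n[k]}\hat\tau_{I[k]},\qquad
\hat\tau_{I[k]}=\bar Y_1-\bar Y_0+\frac1N\sum_i\hat w_i\frac{A_i-\hat\pi}{\hat\pi(1-\hat\pi)}(Y_i-\bar Y_{A_i}).
\tag{2.1}
$$
We set $\hat\tau=0$ if some fold misses a cell. For $J=2$ and $M=1$, this is the estimator in Section 3.3 of MWZ with quadratic discrepancy, up to an $O(1/n)$ change in the stratum weights.

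## 3 Information proxies that need not converge

### 3.1 Sources that agree

Let $\mathcal V^I_k\subset\mathcal H$ be spanned by the components of $\xi^I$, centered in stratum $k$ and set to zero elsewhere. Let $\Pi_I$ be the orthogonal projection onto $\bigoplus_k\mathcal V^I_k$. The estimator depends on the proxy only through these spaces.

Suppose two components of the proxy have the same limit. The smallest eigenvalue of the sample Gram matrix then tends to zero. If that matrix is nonsingular, its inverse diverges and Assumption 3(2) of MWZ fails. Common limits arise in three of their recommended constructions:

- the two arm-specific fits, when treatment has no effect;
- two learners that are both consistent;
- fits from different strata that share a regression function.

The difference of such components vanishes, but calibration rescales it to unit size, and its direction may remain random. In fact, for any learned function $f$, the proxies $(\xi^0,\xi^0+\delta f)$ and $(\xi^0,f)$ give the same estimator for every $\delta\ne0$. So convergence of the proxy, however fast, does not restrict the added direction at all.

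### 3.2 Benchmarks

We call a fixed $g\in\mathcal H$ a *benchmark* if $\|g-\Pi_Ig\|\to0$ in probability for each fold. The function $g=0$ is always a benchmark.

If a subvector of the proxy converges in mean square to $\xi^0$, then the stratum-wise projection of $h$ on the centered $\xi^0$ is a benchmark. For this $g$, $V_g$ is the variance that Theorem 1 of MWZ assigns to $\xi^0$. Comparing $\hat\tau$ with $V_g$ therefore asks whether the other components, about which nothing is assumed, do harm.

## 4 Asymptotic properties

In this section $K,d,J,M$ are fixed.

**Assumption 1.** The vectors $W_i=(Y_i(1),Y_i(0),X_i)$ are i.i.d., and $E\,Y(a)^2<\infty$ for $a=0,1$.

**Assumption 2.** Given $(B_i)_{i\le n}$, the assignments are independent of $(W_i)_{i\le n}$. For each $k$, $\pi_{n[k]}\to\pi_{[k]}\in(0,1)$ in probability.

**Assumption 3.** Each $\xi^I$ is square-integrable. Let $u$ be a vector whose components form a basis of $\mathcal V_k^I$ with $E_k[uu^\top]=\mathrm{Id}$. For every fold, stratum and $\epsilon>0$,
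$$
E_k\big[|u|^2\,1(|u|^2>\epsilon n)\big]\to0\quad\text{in probability}.
$$

The first two assumptions are standard under CAR and cover simple randomization, stratified blocks and minimization. Assumption 3 only prevents a few units from dominating a direction of the proxy. It holds, for example, if the largest kurtosis of a function in $\mathcal V_k^I$ is $o_P(n)$.

Under these assumptions $\sqrt n(\hat\tau-\tau)$ is tight, but it need not converge in law. For a continuous loss $\varphi\ge0$, define the asymptotic risk
$$
\mathcal R(\varphi)=\lim_{C\to\infty}\limsup_{n\to\infty}E\min\{\varphi(\sqrt n(\hat\tau-\tau)),C\}.
$$
Equivalently, $\mathcal R(\varphi)$ is the supremum of $E\varphi(T)$ over the weak limit points $T$. We write AMSE for the risk under $\varphi(t)=t^2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $J=2$. For every $M$, every benchmark $g$ and every convex $\varphi:\mathbb R\to[0,\infty)$,*
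$$
\mathcal R(\varphi)\le E\varphi(Z),\qquad Z\sim N(0,V_g).
$$

The theorem covers absolute error, all higher moments and exponential tail bounds. Its proof rests on a reflection. Write $\eta=h-g$. The function left unexplained in fold $I$ is
$$
\eta-\Pi_I\eta=\tfrac12\eta+\tfrac12(\eta-2\Pi_I\eta),
$$
and the reflected function $\eta-2\Pi_I\eta$ has norm $\|\eta\|$ whatever the learner does. Reflecting in one fold while leaving the other alone therefore reproduces the limit law of the benchmark. The two-fold estimator is the midpoint of the two ways of doing this.

For general $J$, put $a_J=J(1-1/J)^{J-1}$, so that $a_1=1$, and define
$$
\kappa_{J,M}=\frac{1+a_{J-1}}M+\Big(1-\frac1M\Big)a_J,\qquad
\gamma_{J,M}=\frac{(\kappa_{J,M}-2)_+^2}{4(\kappa_{J,M}-1)}.
$$
When $\eta\neq0$, also define
$$
\rho_n=\frac1{MJ}\sum_I\frac{E\|\Pi_I\eta\|^2}{\|\eta\|^2}\in[0,1].
$$
This is the share of the available gain $V_g-V_*$ that the proxies would deliver, on average, had they been fixed in advance.

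**Theorem 2.** *Suppose Assumptions 1–3 hold and $g$ is a benchmark. If $g=h$, then $\sqrt n(\hat\tau-\tau)\to N(0,V_*)$ in law. If $g\ne h$ and $\rho_n\to\rho$, then*
$$
\mathrm{AMSE}\le V_*+(1-\rho)\{1+(\kappa_{J,M}-1)\rho\}(V_g-V_*).
\tag{4.1}
$$
*In all cases,*
$$
\mathrm{AMSE}\le V_g+\gamma_{J,M}(V_g-V_*).
\tag{4.2}
$$

The first statement shows that the multiple efficiency property of MWZ survives without their Assumption 3(2). When $\kappa_{J,M}=2$, the right side of (4.1) equals $V_g-\rho^2(V_g-V_*)$. So with a single split into two or three folds, a nominal share $\rho$ of the gain guarantees a true share $\rho^2$. The next theorem shows that these bounds cannot be improved.

**Theorem 3.** *Suppose Assumptions 1–2 hold and $X$ has infinite support in each stratum. Let $\xi^0$ be a fixed square-integrable proxy, possibly empty. Let $g$ be the stratum-wise projection of $h$ on the centered $\xi^0$, and suppose $g\ne h$.*

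*(i) For all $J$, $M$ and $\rho\in(0,1)$, there is a learner with proxy $(\xi^0,f^I)$, where $f^I$ is scalar, such that Assumption 3 holds, $\rho_n\to\rho$, and $\sqrt n(\hat\tau-\tau)$ converges to a centered normal law whose variance is the right side of (4.1).*

*(ii) For $J=3$ and $M=1$, there is a learner of the same form, satisfying Assumption 3, for which the inequality of Theorem 1 fails under the convex loss $\varphi(t)=t^4+4t^3+6t^2$.*

*In both parts, $\|f^I\|$ can be made to vanish at any prescribed rate.*

**Corollary 1.** *In the setting of Theorem 3, consider all learners that satisfy Assumption 3 and whose proxies contain $\xi^0$. The supremum of their AMSE is $V_g+\gamma_{J,M}(V_g-V_*)$. Hence none of them does harm under squared error if and only if*
$$
J\le3,\qquad\text{or}\qquad J=4\ \text{ and }\ M\ge3 .
$$
*For $M=1$, none of them does harm under any convex loss if and only if $J=2$.*

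Table 1 gives the constants. With ten folds and one split, an added component that converges to zero can raise the variance by 45% of the gain it was meant to capture. The factor $\gamma_{J,M}$ grows like $J/(4e)$, and from five folds on, repeating the split cannot remove it.

**Table 1.** The inflation factor $\kappa$ and the worst-case harm $\gamma$.

| $J$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\kappa_{J,1}$ | 2 | 2 | 2.33 | 2.69 | 4.51 | 8.18 |
| $\gamma_{J,1}$ | 0 | 0 | 0.021 | 0.070 | 0.448 | 1.330 |
| $\kappa_{J,M}$ as $M\to\infty$ | 1 | 1.33 | 1.69 | 2.05 | 3.87 | 7.55 |
| $\gamma_{J,M}$ as $M\to\infty$ | 0 | 0 | 0 | 0.0005 | 0.306 | 1.175 |

Two qualifications are needed. First, the learners in Theorem 3 are built for the purpose and depend on the population. They show what can be guaranteed, and do not describe typical software.

Second, no harm does not imply valid standard errors. Treating the proxies as fixed gives the average nominal variance $V_*+(1-\rho)(V_g-V_*)$, which is too small in Theorem 3(i) even for two folds. By (4.1), the AMSE is at most $\kappa_{J,M}$ times this nominal value, and $\kappa_{2,M}=1+1/M$. Repeated two-fold splitting thus keeps Theorem 1 and makes the nominal variance nearly an upper bound. We make no claim about the coverage of Wald intervals.

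## 5 Extensions

### 5.1 A finite-sample bound with many strata and many proxies

For balanced designs, the reflection can be carried out within the sample. Assumption 3 is then unnecessary, and $K$ and $d$ are unrestricted.

**Theorem 4.** *Suppose Assumption 1 and the independence condition in Assumption 2 hold, the outcomes lie in $[0,1]$, and $J=2$. Condition on a design in which $n_{1[k]}=n_{0[k]}$ is positive and even for every $k$. For every learner and every $M$,*
$$
\{E(\hat\tau-\tau)^2\}^{1/2}\le\{E(\hat\tau_{\rm sdim}-\tau)^2\}^{1/2}+\frac{14Kd}{n}.
$$

The last term is $o(n^{-1/2})$ when $Kd=o(\sqrt n)$. MWZ reach the same growth rate in their Section 5.1 under convergence, boundedness and eigenvalue conditions on the proxy.

### 5.2 Calibration on pooled predictions

A common alternative, used for regression adjustment by Guo et al. (2021), gives each unit its out-of-fold prediction and then adjusts once on the full sample. Let $\hat\tau_{\rm pool}$ be the estimator obtained by calibrating each whole stratum on these values. The calibration coefficient applied to a fold now depends on that fold's own data through the other learners, and the guarantee is lost.

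**Theorem 5.** *Suppose Assumptions 1–2 hold, $X$ has infinite support in each stratum, and $h\ne0$. Let $J=2$ and $M=1$. There are learners satisfying Assumption 3 for which the AMSE of $\hat\tau_{\rm pool}$*

*(i) exceeds $V_0$, with $d=1$;*

*(ii) exceeds $cd$, for each sufficiently large fixed $d$, where $c>0$ does not depend on $d$.*

By Theorem 1, the same learners do no harm in the fold-wise estimator (2.1).

## Appendix A. Auxiliary lemmas

We use three $\sigma$-fields:

- $\mathcal C_n$ is generated by the assignments, the stratum labels and the learner's external inputs;
- $\mathcal G_n$ is generated by $\mathcal C_n$ and the splits;
- $\mathcal F_I$ is generated by $\mathcal G_n$ and the observations outside $I$.

As in MWZ, we argue conditionally on the design. Given $\mathcal G_n$, the pairs $(X_i,Y_i)$ are independent, and in cell $(k,a)$ they have the law of $(X,Y(a))$ given $B=k$. There are events $\Omega_n\in\mathcal C_n$ with $P(\Omega_n)\to1$ on which all cell proportions are within a deterministic $o(1)$ of their limits. We work on $\Omega_n$.

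For $i$ in cell $(k,a)$, let $\varepsilon_i=Y_i-E_kY(a)-h(X_i)$. Define
$$
G_I=\sqrt{n/J}\;\Delta_I,\qquad S_I=\sqrt{n(J-1)/J}\;\Delta_{I^c},
$$
$$
U_n^0=\sqrt n\Big\{\sum_kp_{n[k]}E_k[Y(1)-Y(0)]-\tau\Big\},\qquad U_n=U_n^0+\sqrt n\,\Delta(\varepsilon).
$$
The variable $U_n^0$ is $\mathcal C_n$-measurable, has second moment $\varsigma_H^2$, and converges in law to $N(0,\varsigma_H^2)$. Fold sizes within a cell differ by at most one, so for each split $I_1,\dots,I_J$,
$$
U_n=U_n^0+J^{-1/2}\sum_jG_{I_j}(\varepsilon)+o_P(1).
\tag{A.1}
$$

**Lemma 1.** *Let $f\in\mathcal H$ be $\mathcal F_I$-measurable, with $\|f\|$ bounded by a constant. Given $\mathcal F_I$, the variables $G_I(f)$ and $G_I(\varepsilon)$ are centered, with variances $\|f\|^2+o(1)$ and $\varsigma_\varepsilon^2+o(1)$. The conditional means of $G_I(f)G_I(\varepsilon)$ and $G_I(f)U_n$ are $o(1)$. These errors are uniform on $\Omega_n$. Also, $E[U_n^21_{\Omega_n}]\le V_*+o(1)$.*

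*Proof.* For fixed functions $Z,Z'$ of an observation, conditional independence gives
$$
\mathrm{Cov}\{\Delta_F(Z),\Delta_{F'}(Z')\mid\mathcal G_n\}
=\sum_{k,a}p_{n[k]}^2\frac{|F\cap F'\cap C_{ka}|}{|F\cap C_{ka}|\,|F'\cap C_{ka}|}\,\mathrm{Cov}_{ka}(Z,Z'),
\tag{A.2}
$$
where $C_{ka}$ is the cell and $\mathrm{Cov}_{ka}$ is the covariance within it. With $F=I$, the same formula holds given $\mathcal F_I$, where $f$ is fixed. The variance statements follow.

On stratum $k$ we have $h_1-h=\pi_{[k]}(h_1-h_0)$ and $h_0-h=-(1-\pi_{[k]})(h_1-h_0)$. Hence
$$
\frac{\mathrm{Cov}_{k1}(f,\varepsilon)}{\pi_{[k]}}+\frac{\mathrm{Cov}_{k0}(f,\varepsilon)}{1-\pi_{[k]}}=0 .
\tag{A.3}
$$
Substituting (A.3) into (A.2) gives the two cross moments. ∎

**Lemma 2.** *Under Assumptions 1–3, let $g$ be a benchmark, $\eta=h-g$ and $e_I=\eta-\Pi_I\eta$. Then*
$$
\sqrt n(\hat\tau-\tau)=T_n+o_P(1),\qquad T_n=U_n+\frac1{M\sqrt J}\sum_IG_I(e_I).
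$$

*Proof.* Fix $I$ and $k$, and condition on $\mathcal F_I$. Almost surely, replacing $\xi^I$ by the vector $u$ of Assumption 3 leaves the constraints unchanged. Solving the quadratic program gives
$$
\hat\tau_{I[k]}=\bar Y_1-\bar Y_0-(\hat\Sigma^+\hat\Gamma)^\top(\bar u_1-\bar u_0),
\tag{A.4}
$$
where
$$
\hat\Sigma=\frac1N\sum_i(A_i-\hat\pi)^2(u_i-\bar u)(u_i-\bar u)^\top,\qquad
\hat\Gamma=\frac1N\sum_i(A_i-\hat\pi)^2(u_i-\bar u)(Y_i-\bar Y_{A_i}).
$$
By Chebyshev's inequality, $\bar u_a=O_P(n^{-1/2})$.

In each arm, the sample means of $uu^\top$ and $uY$ differ from their expectations by $o_P(1)$. To see this, split according to whether $|u|^2\le\epsilon n$. The truncated means have variance $O(\epsilon)$. The remaining parts have conditional $L^1$ norm $o_P(1)$, by Assumption 3 and the Cauchy–Schwarz inequality. Now let $\epsilon\downarrow0$.

With $v=\pi_{[k]}(1-\pi_{[k]})$, it follows that
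$$
\hat\Sigma=v\,\mathrm{Id}+o_P(1),\qquad \hat\Gamma=vE_k[uh]+o_P(1).
$$
On stratum $k$, $u^\top E_k[uh]=\Pi_Ih$. Therefore
$$
\sum_kp_{n[k]}\hat\tau_{I[k]}=\Delta_I(Y-\Pi_Ih)+o_P(n^{-1/2}).
$$
Finally, $h-\Pi_Ih=e_I+(g-\Pi_Ig)$, and $G_I(g-\Pi_Ig)=o_P(1)$ by Lemma 1. Averaging over folds and using (A.1) completes the proof. ∎

Lemmas 1 and 2 give the tightness stated in Section 4.

**Lemma 3.** *Let $\bar e_I=E[e_I\mid\mathcal G_n]$ and $\kappa=\kappa_{J,M}$. Uniformly on $\Omega_n$,*
$$
E\Big[\Big\{\frac1{M\sqrt J}\sum_IG_I(e_I)\Big\}^2\,\Big|\,\mathcal C_n\Big]
\le\frac1{MJ}\sum_IE\big[\kappa\|e_I\|^2-(\kappa-1)\|\bar e_I\|^2\,\big|\,\mathcal C_n\big]+o(1).
$$

*Proof.* Given $\mathcal G_n$, take the Hoeffding decomposition $G_I(e_I)=\sum_RD_{I,R}$ over sets $R$ of units (Efron and Stein, 1981). Components with different $R$ are orthogonal, also across folds.

The variable $G_I(e_I)$ is a sum over $i\in I$. Its $i$th term depends only on observation $i$ and the training data, and is centered given the training data. So $D_{I,R}=0$ unless $|R\cap I|=1$, and the components with $|R|=1$ sum to $G_I(\bar e_I)$. Put $m_{I,R}=E[D_{I,R}^2\mid\mathcal G_n]$. Lemma 1 gives
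$$
\sum_{|R|=1}m_{I,R}=\|\bar e_I\|^2+o(1),\qquad
\sum_Rm_{I,R}=E[\|e_I\|^2\mid\mathcal G_n]+o(1).
\tag{A.5}
$$

Let $\nu(R)$ count the folds that meet $R$ in exactly one unit. By the Cauchy–Schwarz inequality,
$$
E\Big[\Big\{\sum_IG_I(e_I)\Big\}^2\,\Big|\,\mathcal G_n\Big]\le\sum_I\sum_R\nu(R)\,m_{I,R}.
\tag{A.6}
$$
The learner is not told the other folds, so $m_{I,R}$ depends on the splits only through $I$. When averaging over splits, we may therefore replace $\nu(R)$ by $E[\nu(R)\mid\mathcal C_n,I]$. If $|R|=1$, this equals $M$.

Now let $|R\cap I|=1$ and $|R|=q+1\ge2$. For another fold $I'$, the count $|R\cap I'|$ is conditionally a sum of independent hypergeometric variables, one for each cell. For bounded $q$ its law converges, uniformly in $R$, to

- $\mathrm{Bin}(q,1/(J-1))$, if $I'$ is in the same split as $I$;
- $\mathrm{Bin}(q+1,1/J)$, otherwise.

Hence
$$
E[\nu(R)\mid\mathcal C_n,I]=1+q\Big(1-\frac1{J-1}\Big)^{q-1}+(M-1)(q+1)\Big(1-\frac1J\Big)^q+o(1).
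\tag{A.7}
$$
Comparing consecutive terms shows that $r(1-1/J)^{r-1}$ is maximized over positive integers at $r=J$, with value $a_J$. Both variable terms in (A.7) are therefore largest at $q=J-1$, where the whole expression equals $M\kappa+o(1)$.

For large $q$, the count $|R\cap I'|$ has mean $\mu\ge q/(2J)$ and variance at most $\mu$. It equals one with probability at most $\mu/(\mu-1)^2$. So $E[\nu(R)\mid\mathcal C_n,I]\le2\le M\kappa$ once $q$ exceeds a constant depending only on $J$ and $M$.

The bound $M\kappa+o(1)$ thus holds uniformly over $|R|\ge2$. Insert it into (A.6), use (A.5), and divide by $M^2J$. ∎

**Lemma 4.** *Let $\psi_1,\dots,\psi_r$ be fixed and orthonormal in $\mathcal H$. The variable $U_n$ and the arrays $(G_I(\psi_l),S_I(\psi_l))_I$ converge jointly in law. The limits are mutually independent: $U\sim N(0,V_*)$, and $r$ copies of a centered Gaussian array $(x_I,s_I)_I$. The array has unit variances and $\mathrm{Cov}(x_I,s_I)=0$. For $I\ne I'$ its covariances are as follows.*

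| | $c_1=\mathrm{Cov}(x_I,x_{I'})$ | $c_2=\mathrm{Cov}(x_I,s_{I'})$ | $c_3=\mathrm{Cov}(s_I,s_{I'})$ |
|---|---|---|---|
| same split | $0$ | $(J-1)^{-1/2}$ | $(J-2)/(J-1)$ |
| different splits | $1/J$ | $(J-1)^{1/2}/J$ | $(J-1)/J$ |

*Proof.* Two folds from different splits share a fraction $J^{-2}+o_P(1)$ of each cell. The covariances then follow from (A.2) and (A.3). Given $\mathcal G_n$, all contrasts are sums of independent terms with weights $O(n^{-1/2})$, drawn from finitely many fixed square-integrable laws. By the Lindeberg theorem, their joint conditional characteristic function converges in probability to the stated non-random limit. Since $U_n^0$ is $\mathcal G_n$-measurable, it is asymptotically independent of them. ∎

## Appendix B. Proofs of the main theorems

### B.1 Proof of Theorem 1

With two folds, $I^c$ is the other fold in the split of $I$. Put $f_I=\eta-2\Pi_I\eta$, so that $\|f_I\|=\|\eta\|$ and $e_I=(\eta+f_I)/2$. Define
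$$
Z_I=U_n+2^{-1/2}\{G_{I^c}(\eta)+G_I(f_I)\}.
$$
Then, exactly,
$$
T_n=\frac1{2M}\sum_IZ_I .
\tag{B.1}
$$
By (A.1),
$$
Z_I=U_n^0+2^{-1/2}G_{I^c}(\varepsilon+\eta)+2^{-1/2}G_I(\varepsilon+f_I)+o_P(1).
$$

The first two terms are $\mathcal F_I$-measurable. Given $\mathcal F_I$, the variable $G_I(\varepsilon+f_I)$ is a sum of independent centered terms. Its variance is $\varsigma_\varepsilon^2+\|\eta\|^2+o(1)$ by Lemma 1. On stratum $k$,
$$
|f_I|\le|\eta|+2(E_k\eta^2)^{1/2}|u|,
$$
so Assumption 3 gives the conditional Lindeberg condition in probability. The conditional characteristic function of $G_I(\varepsilon+f_I)$ therefore converges in probability to that of $N(0,\varsigma_\varepsilon^2+\|\eta\|^2)$.

The same holds for $G_{I^c}(\varepsilon+\eta)$ given $\mathcal G_n$. Conditioning successively gives $Z_I\to N(0,V_g)$ in law.

Let $T$ be a weak limit point of $T_n$. Along a further subsequence, $(Z_I)_I$ converges jointly. By (B.1), $T$ has the law of an average of $2M$ variables, each distributed as $N(0,V_g)$. Jensen's inequality and Lemma 2 finish the proof. ∎

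### B.2 Proof of Theorem 2

If $\eta=0$, then $T_n=U_n$ and Lemma 4 applies. Otherwise, because $\Pi_I$ is an orthogonal projection,
$$
\|e_I\|^2=\langle e_I,\eta\rangle=\|\eta\|^2-\|\Pi_I\eta\|^2 .
$$
The averages over folds of $E\|e_I\|^2$ and of $E\langle\bar e_I,\eta\rangle$ thus both equal $(1-\rho_n)\|\eta\|^2$. By the Cauchy–Schwarz inequality, the average of $E\|\bar e_I\|^2$ is at least $(1-\rho_n)^2\|\eta\|^2$.

Since $\kappa>1$, Lemmas 1 and 3 yield
$$
E[T_n^21_{\Omega_n}]\le V_*+\{\kappa(1-\rho_n)-(\kappa-1)(1-\rho_n)^2\}\|\eta\|^2+o(1).
$$
The factor in braces equals
$$
(1-\rho_n)\{1+(\kappa-1)\rho_n\}=1+(\kappa-2)\rho_n-(\kappa-1)\rho_n^2 .
$$
Its maximum over $[0,1]$ is $1+\gamma_{J,M}$, attained at $(\kappa-2)_+/\{2(\kappa-1)\}$. Fatou's lemma for weak limits and Lemma 2 give (4.1) and (4.2). ∎

### B.3 Proof of Theorem 3 and Corollary 1

Let $\eta_k=\eta\,1(B=k)$ and $\sigma_k=\|\eta_k\|$. Sums over $k$ below are restricted to strata with $\sigma_k>0$. In each such stratum, choose orthonormal $\phi_{k1},\phi_{k2},\dots\in\mathcal H$ that are supported there and orthogonal to $\eta_k$ and to the centered components of $\xi^0$. The infinite support of $X$ makes this possible.

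**Part (i).** Let $q=J-1$. Let $H_q$ be the Hermite polynomial of degree $q$, normalized to unit variance under $N(0,1)$. For a fixed integer $L$, define
$$
\zeta_k^I=L^{-1/2}\sum_{l=1}^LH_q\{S_I(\phi_{kl})\}\,\phi_{kl},\qquad
f^I=\sum_k\big\{\sqrt\rho\,\eta_k-\sqrt{1-\rho}\,\sigma_k\zeta_k^I\big\}.
$$
This uses only the training data and the design. The proxy lies in a fixed finite-dimensional space, so Assumption 3 holds.

Put $\Lambda_{Ik}=\rho+(1-\rho)\|\zeta_k^I\|^2$. Projecting within each stratum gives
$$
e_I=\sum_k\Big\{\Big(1-\frac\rho{\Lambda_{Ik}}\Big)\eta_k+\frac{\sqrt{\rho(1-\rho)}}{\Lambda_{Ik}}\,\sigma_k\zeta_k^I\Big\},\qquad
\|\Pi_I\eta\|^2=\sum_k\frac{\rho\,\sigma_k^2}{\Lambda_{Ik}}.
$$

By Lemma 4 and continuous mapping, $T_n$ has a weak limit $T^{(L)}$. In this limit, $\|\zeta^I_k\|^2$ is an average of $L$ independent variables of mean one. So $\Lambda_{Ik}\to1$ in probability as $L\to\infty$, and
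$$
T^{(L)}=U+\sum_k\sigma_k\Big\{(1-\rho)N_k+\sqrt{\rho(1-\rho)}\;L^{-1/2}\sum_{l=1}^L\Theta_{kl}\Big\}+o_P(1).
$$
Here $U$, the $N_k$ and the $\Theta_{kl}$ are independent. Each $N_k$ is a copy of $(M\sqrt J)^{-1}\sum_Ix_I$, which is standard normal. Each $\Theta_{kl}$ is a copy of the centered variable
$$
\Theta=\frac1{M\sqrt J}\sum_Ix_IH_q(s_I).
$$

For $I\ne I'$, Gaussian integration by parts and the identity $H_q'=\sqrt q\,H_{q-1}$ give
$$
E[x_IH_q(s_I)\,x_{I'}H_q(s_{I'})]=c_1c_3^q+q\,c_2^2c_3^{q-1}.
$$
Inserting the covariances from Lemma 4,
$$
E\Theta^2=\frac1M\Big\{1+q\Big(\frac{J-2}{J-1}\Big)^{q-1}+(M-1)(q+1)\Big(\frac{J-1}J\Big)^q\Big\}=\kappa_{J,M}.
$$
By the central limit theorem in $L$, $T^{(L)}$ converges to a centered normal law with variance
$$
V_*+\{(1-\rho)^2+\kappa_{J,M}\,\rho(1-\rho)\}\|\eta\|^2 .
$$
This is the right side of (4.1). Bounded convergence also gives $\lim_L\lim_n\rho_n=\rho$.

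It remains to let $L$ grow with $n$. Choose an increasing sequence $n_L$ such that, for all $n\ge n_L$:

- the law of $\sqrt n(\hat\tau-\tau)$ is within Lévy distance $1/L$ of that of $T^{(L)}$;
- $\rho_n$ is within $1/L$ of its limit;
- each quantity in Assumption 3, with $\epsilon=1/L$, exceeds $1/L$ with probability at most $1/L$.

The learner that uses $L$ for $n_L\le n<n_{L+1}$ has the required properties.

**Part (ii).** Fix a stratum with $\sigma=\sigma_k>0$, write $\phi=\phi_{k1}$, and take
$$
f^I=\phi+\epsilon\,S_I(\phi)\,\eta_k/\sigma .
\tag{B.2}
$$
Assumption 3 holds as before. By Lemmas 2 and 4, the limit of $\sqrt n(\hat\tau-\tau)$ is
$$
T_\epsilon=T_0-\frac\sigma{\sqrt3}\sum_{j=1}^3\frac{\epsilon s_jx_j+\epsilon^2s_j^2y_j}{1+\epsilon^2s_j^2}.
$$
The $x_j$ are i.i.d. standard normal, and $s_j=2^{-1/2}\sum_{j'\ne j}x_{j'}$. The centered Gaussian vector $(T_0,y_1,y_2,y_3)$ is independent of them, with $T_0\sim N(0,V_g)$ and $\mathrm{Cov}(T_0,y_j)=\sigma/\sqrt3$.

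In every $L^r$ with $r<\infty$,
$$
T_\epsilon=T_0-\sigma(\epsilon Q_1+\epsilon^2Q_2-\epsilon^3Q_3)+O(\epsilon^4),
$$
where
$$
Q_1=\sqrt{2/3}\,(x_1x_2+x_1x_3+x_2x_3),\qquad Q_2=3^{-1/2}\sum_js_j^2y_j,\qquad Q_3=3^{-1/2}\sum_js_j^3x_j .
$$
Direct calculation gives
$$
EQ_1=EQ_3=0,\qquad EQ_1^2=2,\qquad EQ_1^3=6(2/3)^{3/2},\qquad E[Q_1s_j^2]=\sqrt{2/3}.
$$
For a polynomial $F$, we have $E[y_jF(T_0)]=(\sigma/\sqrt3)EF'(T_0)$. Expanding the polynomial $\varphi$ therefore yields
$$
\begin{aligned}
E\varphi(T_\epsilon)-E\varphi(T_0)
&=\sigma^2\epsilon^2\big(\tfrac12EQ_1^2-1\big)E\varphi''(T_0)
+\sigma^3\epsilon^3\big(E[Q_1s_1^2]-\tfrac16EQ_1^3\big)E\varphi'''(T_0)+O(\epsilon^4)\\
&=8\sqrt{2/3}\;\sigma^3\epsilon^3+O(\epsilon^4),
\end{aligned}
$$
because $E\varphi'''(T_0)=24$. This is positive for small $\epsilon>0$. The loss is convex and nonnegative, since $\varphi''(t)=12(t+1)^2$ and $\varphi(0)=\varphi'(0)=0$.

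In both parts, multiplying $f^I$ by a nonzero function of the training data leaves the estimator unchanged. This proves the last assertion of the theorem.

**Corollary 1.** The supremum follows from (4.2) and part (i). We have
$$
a_1=a_2=1,\qquad a_3=\tfrac43,\qquad a_4=\tfrac{27}{16},\qquad a_5=\tfrac{256}{125}>2 .
$$
The sequence $a_J=\max_r r(1-1/J)^{r-1}$ is nondecreasing. So $\kappa_{J,M}\le2$ for $J\le3$, and $\kappa_{J,M}>2$ for $J\ge5$. For four folds, $\kappa_{4,M}=27/16+31/(48M)$, which is at most 2 exactly when $M\ge3$.

For $M=1$, the claim about convex losses follows from Theorem 1 for $J=2$, from part (ii) for $J=3$, and from part (i) for $J\ge4$. ∎

### B.4 Proof of Theorem 4

By Minkowski's inequality it suffices to take $M=1$. Condition on $\mathcal G_n$, and call the intersection of a fold with a stratum a *block*. There are $2K$ blocks.

Within a block of size $N$, the $W_i$ are i.i.d. We may therefore draw an i.i.d. list and attach it to the units by an independent uniform permutation. Condition on all the lists, and index vectors by list position. The sign vector $\mathbf z=(2A_i-1)$ of a block is then uniform over balanced sign vectors, independently across blocks.

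Let $\mathbf P$ project onto the columns of the block's centered proxy matrix. It has rank at most $d$ and satisfies $\mathbf P\mathbf 1=0$. It is determined by the lists and the permutations in the other fold. Define
$$
y_i=\frac{Y_i(1)+Y_i(0)}2,\qquad t_i=\frac{Y_i(1)-Y_i(0)}2,\qquad \hat t=\frac{\bar Y_1-\bar Y_0}2 .
$$
The vector $(\hat w_iz_i)$ equals $(\mathrm{Id}-\mathbf P)\mathbf z$. Substituting into (2.1) gives
$$
\frac N2\hat\tau_{I[k]}=\sum_it_i+\mathbf z^\top(\mathrm{Id}-\mathbf P)\mathbf y-r,\qquad
r=\mathbf z^\top\mathbf P\,\mathrm{diag}(t_i)\,\mathbf z-\hat t\,\mathbf z^\top\mathbf P\mathbf z .
$$
The estimator $\hat\tau$ is $2/n$ times the sum of these quantities over blocks.

**The remainder.** A balanced sign vector can be generated by pairing the positions at random and giving each pair opposite random signs. Thus, for a fixed matrix $\mathbf Q$, the vector $\mathbf Q\mathbf z$ is conditionally a Rademacher sum of column differences $v_l$, with $\sum|v_l|^2\le2|\mathbf Q|_F^2$. Expanding the fourth power gives $E|\sum\pm v_l|^4\le3(\sum|v_l|^2)^2$. Hence
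$$
E|\mathbf Q\mathbf z|^4\le12|\mathbf Q|_F^4 .
$$
Apply this to $\mathbf P$ and to $\mathbf P\,\mathrm{diag}(t_i)$, and use $|t_i|,|\hat t|\le1/2$. The Cauchy–Schwarz inequality gives $(Er^2)^{1/2}\le2\sqrt3\,d$. The remainders together contribute at most $8\sqrt3\,Kd/n\le14Kd/n$ in $L^2$.

**The main term.** The rest of $\hat\tau-\tau$ is the average, over the two folds $I$, of
$$
Z_I=\frac2n\sum_{i=1}^nt_i-\tau+\frac2n\sum_{\text{blocks in }I^c}\mathbf z^\top\mathbf y+\frac2n\sum_{\text{blocks in }I}\mathbf z^\top(\mathrm{Id}-2\mathbf P)\mathbf y .
$$
Setting $\mathbf P=0$ in this expression gives $\hat\tau_{\rm sdim}-\tau$.

Condition also on the permutations in $I^c$. The last sum is then centered. Its variance does not depend on $\mathbf P$, because the reflection $\mathrm{Id}-2\mathbf P$ preserves
$$
E[\mathbf z\mathbf z^\top]=\frac N{N-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}N\Big).
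$$
So $EZ_I^2=E(\hat\tau_{\rm sdim}-\tau)^2$, and Minkowski's inequality completes the proof. ∎

### B.5 Proof of Theorem 5

Take $\xi^0$ empty, so that $\eta=h$. Use the proxy (B.2) with the vector $\phi=(\phi_{k1},\dots,\phi_{kd})^\top$. Formula (A.4) applies to the whole stratum, with the out-of-fold values in place of $u_i$.

In each fold, these values are linear combinations of finitely many fixed functions, with tight coefficients. The law of large numbers in each fold and cell, together with Lemma 4, shows that $\sqrt n(\hat\tau_{\rm pool}-\tau)$ converges in law to
$$
T=T_0-2^{-1/2}\,b^\top\{x_1+x_2+\epsilon(x_2y_1+x_1y_2)\},
$$
where
$$
b=\sigma\epsilon\{2\,\mathrm{Id}+\epsilon^2(x_1x_1^\top+x_2x_2^\top)\}^{-1}(x_1+x_2).
$$
Here $x_1,x_2$ are independent $N(0,\mathrm{Id}_d)$ vectors. The centered Gaussian vector $(T_0,y_1,y_2)$ is independent of them, with $T_0\sim N(0,V_0)$, $\mathrm{Var}(y_j)=1$ and $\mathrm{Cov}(T_0,y_j)=\sigma/\sqrt2$.

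**Part (i).** Let $d=1$ and $w=x_1+x_2$. In $L^2$,
$$
T=T_0-\frac{\sigma}{2\sqrt2}\{\epsilon w^2+\epsilon^2w(x_2y_1+x_1y_2)\}+O(\epsilon^3).
$$
Since $Ew^2=2$ and $Ew^4=12$,
$$
ET^2=V_0+\big(\tfrac32-1\big)\sigma^2\epsilon^2+O(\epsilon^3),
$$
which exceeds $V_0$ for small $\epsilon>0$.

**Part (ii).** Take $\epsilon=d^{-1/2}$. As $d\to\infty$, the Gram matrix of $(\epsilon x_1,\epsilon x_2)$ tends to the identity in probability. Hence
$$
\big|b-\sigma\epsilon(x_1+x_2)/3\big|\to0\qquad\text{and}\qquad T/\sqrt d\to-\sqrt2\,\sigma/3
$$
in probability. Fatou's lemma gives $\liminf_d ET^2/d\ge2\sigma^2/9$. ∎

## References

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika* 112, asaf029.

Bengio, Y. and Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research* 5, 1089–1105.

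Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika* 111, 331–338.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Guo, Y., Coey, D., Konutgan, M., Li, W., Schoener, C. and Goldman, M. (2021). Machine learning for variance reduction in online experiments. *Advances in Neural Information Processing Systems* 34.

He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

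Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

*The variance of cross-validation in the proportional regime: exact laws and critical learners.* Preprint, arXiv:2612.41595.

*How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels.* Preprint, arXiv:2612.42377.
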